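# Inclusion-Optimal Search over Chordal Graphs Needs Large Cliques or Large Neighborhoods

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy search over chordal graphs with single-line moves is asymptotically inclusion-optimal for distributions faithful to an undirected graph, provided that it may form cliques of any size. We ask whether some other set of moves keeps this guarantee when cliques are limited to $K+1$ of the $n$ variables. For targets of any fixed treewidth $k\ge3$, we prove that a neighborhood of polynomial size can do so if, and only if, $K=\Omega(n)$. For constant $K$, exponentially many neighbors are needed. Leaving the control of clique size to the BIC score does not help: with $\exp(n^{1/5})$ neighbors and as many observations, the score can still have a local optimum far from a target of bounded treewidth, although its global optimum is accurate. The lower bounds are unconditional and cover every neighborhood chosen independently of the data.

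## 1 INTRODUCTION

A decomposable model is a graphical model whose structure is a chordal graph. For discrete variables, its number of parameters and the cost of inference grow exponentially with the size of the largest clique. Such models are therefore useful in large domains only when their cliques are small.

Structures are commonly learned by hill-climbing on a score. For Bayesian networks, the inclusion boundary neighborhood leads to asymptotic optimality guarantees (see [3, 5]), but it may be exponentially large. For chordal graphs, it consists of the additions and removals of a single line, and it can be enumerated efficiently [8]. Auvray and Wehenkel [2] showed that all its local optima are asymptotically inclusion-optimal when the target is faithful to an undirected graph. On this basis, they proposed chordal search as a way to handle many variables.

Their result assumes that the search may enlarge cliques without limit, and that the sample is large enough for the score to reward it for doing so. One would like a small neighborhood, small cliques and the optimality guarantee at the same time. For trees this is possible: the likelihood is a sum of line weights [6], so it suffices to allow exchanges of one line for another. For larger cliques, richer moves have been proposed (see [9, 11]), and it is natural to look for a generalization of the exchange move.

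Known negative results do not exclude one. Parity-like dependencies defeat single-line search [19], and one line can block others that would close a long cycle [11], but these observations concern particular moves. Maximizing the likelihood at bounded treewidth is NP-hard for arbitrary data [18]. However, when the target itself has bounded treewidth, there are polynomial-time methods that do not use local search (see [4, 15]). The exponential ascents of [7, 12] concern assignments to a fixed constraint graph. The closest precedent for our question is the study of exact neighborhoods for the traveling salesman problem [16, 17], where the underlying problem is itself hard.

In this paper, we show that no small generalization of the exchange move exists, and we locate the clique size at which the obstruction disappears. If cliques have at most $K+1$ vertices, the guarantee of [2] requires $K^{\Omega(n/K)}$ neighbors once $n/K$ exceeds a constant, even for targets faithful to a chordal graph of treewidth three. Conversely, polynomially many neighbors suffice for targets of bounded treewidth when $K$ is a constant fraction of $n$. We then drop the bound on the cliques and consider finite samples. For any polynomial-size neighborhood and any polynomial sample size of at least $n^{12}$, BIC can have a local optimum at KL divergence $\Omega(n/\log^3n)$ from a target of bounded treewidth.

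Section 2 introduces the notation and the notion of an exact neighborhood. Section 3 establishes the threshold on the clique size, and Section 4 treats finite samples. The combinatorial lemmas are proved in the appendix.

## 2 BACKGROUND

Let $V$ be a set of $n$ discrete random variables. Graphs are undirected and have vertex set $V$. As in [2], their edges are called lines. A *clique* is any set of pairwise adjacent vertices, maximal or not. The *width* of a chordal graph is its largest clique size minus one, and $\mathcal C_K$ denotes the set of chordal graphs of width at most $K$. Logarithms are natural.

A chordal graph has a *perfect ordering*, in which the earlier neighbors $pa(v)$ of each vertex $v$ form a clique. We write $fa(v)=pa(v)\cup\{v\}$. We use four standard properties of chordal graphs.

- **(C1)** A graph in $\mathcal C_K$, $K<n$, has at most $Kn-K(K+1)/2$ lines.
- **(C2)** If $G\subseteq G'$ are chordal, one can pass from $G$ to $G'$ through chordal graphs by adding one line at a time (see [13]).
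- **(C3)** For each $W\subseteq V$, there is a clique $S$ such that every component of $G-S$ contains at most $|W|/2$ vertices of $W$.
- **(C4)** If $C$ is a clique, $\Gamma$ is a connected set disjoint from $C$, and each vertex of $C$ has a neighbor in $\Gamma$, then some vertex of $\Gamma$ is adjacent to all of $C$.

Property (C3) is obtained from a centroid of a junction tree, and (C4) from the Helly property of its subtrees.

A set function $F$ with $F(\emptyset)=0$ can be written uniquely as $F(A)=\sum_{\emptyset\ne B\subseteq A}F^\circ(B)$. For chordal $G$, put

$$F[G]=\sum_{v\in V}\big(F(fa(v))-F(pa(v))\big)=\sum_{B\text{ nonempty clique of }G}F^\circ(B).\tag{1}$$

If adding $u-v$ preserves chordality and $S$ is the set of common neighbors of $u$ and $v$, the addition changes $F[G]$ by

$$F(S\cup\{u,v\})-F(S\cup\{u\})-F(S\cup\{v\})+F(S).\tag{2}$$

The dimension $\dim(G)$ is obtained when $F(A)$ is the number of joint states of $A$ minus one.

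Let $P$ be the target distribution and $H(A)$ the entropy of its marginal on $A$. The projection $P_G=\prod_vP(v\mid pa(v))$ is the unique distribution of maximum entropy among those that agree with $P$ on the cliques of $G$. Its entropy is $H[G]$, and we define

$$\Delta(G)=KL(P\parallel P_G)=H[G]-H(V).$$

All the independence relations encoded by $G$ hold in $P$ if, and only if, $\Delta(G)=0$. Such a graph is *inclusion-optimal* if no proper chordal subgraph has the same property. Adding lines cannot increase $\Delta$. Hence, if $u$ and $v$ are not adjacent in $G$, comparison with the complete graph minus $u-v$ gives

$$\Delta(G)\ge MI(u;v\mid V\setminus\{u,v\}),\tag{3}$$

where $MI$ denotes conditional mutual information.

We say that $P$ is *faithful* to a graph $U$ if its independence relations are exactly the separations of $U$. For any directed acyclic graph and any finite state spaces, the unfaithful parameter values have Lebesgue measure zero [14]. Orienting a chordal graph along a perfect ordering thus gives the following fact.

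- **(F)** If $U$ is chordal and $\Delta(U)=0$, then $P$ is a limit of positive distributions faithful to $U$.

In Section 3, the score may be BIC, BDe, or any criterion with the following two properties for positive $P$, with probability tending to one as the sample grows. A graph with smaller $\Delta$ has a higher score. Among nested graphs with $\Delta=0$, the smaller one has a higher score.

A *neighborhood* $\mathcal N$ assigns to each graph $G$ of the search space a set $\mathcal N(G)$ of other graphs of that space. It does not depend on the data, but it need not be symmetric, local or efficiently computable. Its *size* is $\max_G|\mathcal N(G)|$. A *local optimum* is a graph with no neighbor of higher score.

For $k\le K$, a neighborhood on $\mathcal C_K$ is *$k$-exact* if, for every positive $P$ with $\Delta(U)=0$ for some $U\in\mathcal C_k$, all local optima are inclusion-optimal with probability tending to one.

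## 3 SEARCH WITH A BOUND ON THE WIDTH

We first bound from below the size of an exact neighborhood, and then construct one. The threshold follows by comparing the two results.

### 3.1 Small neighborhoods have false local optima

The target below superposes strong and weak dependencies. The weak ones are produced jointly by two distant variables $s$ and $s'$, and they reward filling every clique. Joining $s$ to $s'$ then requires removing lines throughout the graph. A neighborhood cannot know which of these lines carry the strong dependencies.

**Proposition 1.** *There is a constant $c>0$ with the following property. Let $K\ge3$ and $m=\lfloor (n-2)/(2K)\rfloor\ge15$, and let $\mathcal N$ be a neighborhood on $\mathcal C_K$ of size less than $K^{c(m-14)}$. There exist a graph $G\in\mathcal C_K$ and a positive distribution, with at most 16 states per variable and faithful to a chordal graph of width three, such that*

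$$0<\Delta(G)<\Delta(G')\quad\text{for all }G'\in\mathcal N(G).$$

PROOF. *The graph $G$.* Take vertices $s=u_0,u_1,\dots,u_{mK+1}=s'$ and join $u_i$ to $u_j$ when $0<|i-j|\le K$. For $t=1,\dots,m$, let $A_t=\{u_{(t-1)K+1},\dots,u_{tK}\}$, and add a set $B_t$ of $K$ new vertices, each adjacent exactly to $A_t$. Make each remaining vertex adjacent exactly to $A_1$. The resulting graph $G$ belongs to $\mathcal C_K$ and attains the bound in (C1).

We need vectors $q_v\in\mathbb R^3$ such that, for $u\ne v$,

$$\langle q_u,q_v\rangle>1\ \text{ if }u-v\in G,\qquad 0<\langle q_u,q_v\rangle<1\ \text{ otherwise.}\tag{4}$$

Such representations are known for interval graphs [10], and we give one explicitly. Represent $u_i$ by $[i,i+K+\frac12]$, and the vertices added to $A_t$ by disjoint closed subintervals of $(tK+\frac12,tK+1)$ of positive length. Adjacent vertices then have overlapping interiors, and nonadjacent vertices have disjoint intervals. Rescale the whole representation into $[0,1]$, and let $\theta_v$ and $\alpha_v$ be the center and half-length of the interval of $v$. The vectors $q_v=(\cos\theta_v,\sin\theta_v,\sin\alpha_v)/\cos\alpha_v$ have positive inner products, and

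$$\langle q_u,q_v\rangle-1=\frac{\cos(\theta_u-\theta_v)-\cos(\alpha_u+\alpha_v)}{\cos\alpha_u\cos\alpha_v}.$$

This gives (4).

*The hidden subgraph.* Let $T_0\subseteq G$ consist of the lines from $s$ to $A_1$, the lines from $s'$ to $A_m$, and the lines $u_i-u_{i+K}$ for $1\le i\le(m-1)K$. It is a union of $K$ internally disjoint paths from $s$ to $s'$, which we call *strands*. Let $T$ be obtained from $T_0$ by adding a perfect matching between $A_t$ and $B_t$ for each $t$.

Choose the matchings independently and uniformly. By Lemma 5 (see the appendix), a fixed graph of $\mathcal C_K$ that has the line $s-s'$ contains $T$ with probability at most $K^{-c(m-14)}$. By the union bound, we can fix $T$ so that

$$\text{no graph of }\mathcal N(G)\text{ contains both }T\text{ and }s-s'.\tag{5}$$

Let $U$ be obtained from $T$ by joining each of $s,s'$ to all other vertices. Since $T-\{s,s'\}$ is a forest, $U$ is chordal of width three.

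*The distribution.* Draw $x\in\{\pm1\}^V$ with probability proportional to $\exp(\sum_{u-v\in T}x_ux_v)$. Independently of $x$, draw $\xi,\xi'$ and $y$ as follows. The vectors $\xi,\xi'$ are independent and uniform on $\{\pm1\}^2$. Let $Z$ be their coordinatewise product, and put $\chi=(Z_1,Z_2,Z_1Z_2)$. Given $\xi,\xi'$, the signs $y_v\in\{\pm1\}$ are independent with means $\varepsilon\langle q_v,\chi\rangle$, where $\varepsilon>0$ is small.

The value of the variable $v$ is $(x_v,y_v)$, except that $s$ also carries $\xi$ and $s'$ also carries $\xi'$. This distribution factorizes over the cliques of $U$, so $\Delta(U)=0$.

By independence, $\Delta=\Delta_x+\Delta_y$, where the two terms correspond to $x$ and to $(y,\xi,\xi')$. If $T\subseteq G'$, then $\Delta_x(G')=0$. Otherwise, (3) bounds $\Delta_x(G')$ below by a positive number independent of $\varepsilon$. Moreover, $\Delta_y(G)\to0$ as $\varepsilon\to0$. For small $\varepsilon$, every $G'$ that does not contain $T$ therefore satisfies $\Delta(G')>\Delta(G)$.

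By (5), the remaining neighbors contain $T$ and do not have the line $s-s'$. Each of $\xi,\xi'$ taken alone is independent of $y$. On a set $A$ that does not contain both $s$ and $s'$, the second component thus has entropy $H(y_A)+|A\cap\{s,s'\}|\log4$.

Since $\chi$ has mean zero and identity covariance, the density of $y_A$ with respect to the uniform distribution is

$$1+\varepsilon^2\sum_{\{u,v\}\subseteq A}\langle q_u,q_v\rangle y_uy_v+O(\varepsilon^3).$$

Here the sum is over pairs of distinct vertices, and $n$ is fixed as $\varepsilon\to0$. Expanding the entropy to second order gives

$$H(y_A)=|A|\log2-\frac{\varepsilon^4}2\sum_{\{u,v\}\subseteq A}\langle q_u,q_v\rangle^2+O(\varepsilon^5).$$

By (1), we obtain

$$\Delta(G')-\Delta(G)=\frac{\varepsilon^4}2\Big(\sum_{u-v\in G}\langle q_u,q_v\rangle^2-\sum_{u-v\in G'}\langle q_u,q_v\rangle^2\Big)+O(\varepsilon^5).$$

The graph $G'$ differs from $G$ and has no more lines than $G$. By (4), the expression in parentheses is positive. Hence $\Delta(G')>\Delta(G)$ for all neighbors when $\varepsilon$ is small.

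Finally, use (F) to pass to a positive distribution faithful to $U$, close enough to preserve these finitely many strict inequalities. Since $U$ has the line $s-s'$ and $G$ does not, $\Delta(G)>0$. ∎

Note that $G$ can be reached from the empty graph by single-line additions that all improve the score asymptotically. Indeed, add its lines as in (C2). At each step, the clique $S\cup\{u,v\}$ in (2) omits $s$ or $s'$, so $S$ does not separate $u$ from $v$ in $U$, and $\Delta$ decreases strictly.

Note also that the target is easy to identify by other means. Two vertices are nonadjacent in $U$ exactly when they are independent given some set of at most three variables.

### 3.2 An exact neighborhood

We now describe moves that make room in all large cliques at once. A *detachment of order $\rho$* is performed as follows.

1. Choose disjoint sets $X,B\subseteq V$ with $|X\cup B|\le\rho$.
2. Remove all lines that meet $X$, and place on $X$ a chordal graph of width at most $k$.
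3. Join every vertex of $B$ to all other vertices.

The result is chordal.

**Proposition 2.** *Let $1\le k\le K<n$ and $\mu=n/(K+1)$. For some $\rho=O(k\mu^2\log(2\mu))$, the single-line removals and detachments of order $\rho$ that remain in $\mathcal C_K$ form a $k$-exact neighborhood. Its size is $n^{O(k^2\mu^2\log(2\mu))}$.*

PROOF. Let $\theta$ be as in Lemma 7 (see the appendix), and put $\rho=5\theta n$, which has the stated order. There are at most $(2n+1)^\rho$ choices of $X,B$ and at most $(n+1)^{k\rho}$ choices of the graph on $X$. This gives the size bound.

Let $U\in\mathcal C_k$ satisfy $\Delta(U)=0$, and suppose that $G\in\mathcal C_K$ is not inclusion-optimal. If $\Delta(G)=0$, then (C2) provides a single-line removal that preserves $\Delta=0$ and thus improves the score. It remains to find a neighbor with smaller $\Delta$ when $\Delta(G)>0$. If $\theta>1$, then $U$ itself is a neighbor, obtained with $X=V$. Assume therefore that $\theta\le1$.

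There is a clique $A$ of $U$ on which $P_G$ and $P$ differ. Otherwise, the maximum entropy property of $P_U$ would give $H[G]\le H[U]=H(V)$. Apply Lemma 7 to obtain a partition $V=X\cup B\cup O$ with $A\subseteq B$. Let $G'$ be the detachment that places the induced graph $U[X]$ on $X$. By the lemma, $G'\in\mathcal C_K$.

Let $G^B$ be obtained from $G$ by joining every vertex of $B$ to all other vertices. The distribution $P_{G^B}$ agrees with $P$ on the cliques of $G$, and differs from $P_G$ on $A$. By uniqueness of the entropy maximizer, $H[G^B]<H[G]$. Using a perfect ordering of $G-B$, write

$$H[G^B]=H(B)+\sum_{v\notin B}H(v\mid pa(v)\cup B).$$

Since $B$ separates $X$ from $O$ in $U$, we have $X\perp O\mid B$. We may thus replace $pa(v)$ by $pa(v)\cap X$ for $v\in X$, and by $pa(v)\cap O$ for $v\in O$. By the chain rule, the terms with $v\in X$ sum to at least $H(X\mid B)$.

The expression for $H[G']$ has the same terms for $B$ and $O$. Its terms for $X$ sum to exactly $H(X\mid B)$. Indeed, in a perfect ordering of $U[X]$, the earlier neighbors of a vertex together with $B$ separate it in $U$ from the other earlier vertices. Hence $H[G']\le H[G^B]<H[G]$. ∎

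### 3.3 The threshold

Combining the two bounds gives our main result.

**Proposition 3.** *Fix $k\ge3$ and let $k\le K(n)<n$. There exist $k$-exact neighborhoods on $\mathcal C_{K(n)}$ of size polynomial in $n$ if, and only if, $K(n)=\Omega(n)$. If $K(n)$ is bounded, every $k$-exact neighborhood has size $e^{\Omega(n)}$.*

PROOF. If $K=\Omega(n)$, then $\mu$ is bounded and Proposition 2 applies. Otherwise, $n/K\to\infty$ along a subsequence. Along it, $(m-14)\log K/\log n\to\infty$, because $m=\Omega(\sqrt n)$ when $K\le\sqrt n$, and $\log K\ge\frac12\log n$ when $K>\sqrt n$. Proposition 1 then excludes every polynomial bound. It also gives the last assertion. ∎

## 4 SEARCH WITH A FINITE SAMPLE

One may hope to avoid Proposition 1 by searching over all chordal graphs, as in [2], and letting the score decide how large the cliques should be. We show that the dimension penalty then creates the same obstruction. For $N$ independent observations with empirical entropy function $\hat H$, maximizing BIC amounts to minimizing

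$$\operatorname{cost}(G)=\hat H[G]+\lambda\dim(G),\qquad\lambda=\frac{\log N}{2N}.$$

**Proposition 4.** *There are constants $c,C>0$ with the following property. Suppose that*

$$N\ge n^{12},\qquad\nu\ge n\ge2,\qquad(\log N)^3\log\nu\le cn.$$

*Let $\mathcal N$ be a neighborhood of size at most $\nu$ on all chordal graphs over $n$ variables with six states. There exist a chordal graph $G$ and a positive distribution, faithful to a chordal graph of width at most 17, such that*

$$\Delta(G)\ge\frac{cn}{(\log N)^2\log\nu}$$

*and, with probability at least $1-C/\sqrt n$ over a sample of size $N$,*

1. *$G$ has a strictly higher BIC score than each of its neighbors,*
2. *every global maximizer $\hat G$ of BIC satisfies $\Delta(\hat G)\le CnN^{-1/3}$.*

For example, if $N$ and $\nu$ are about $\exp(n^{1/5})$, the local optimum has divergence $\Omega(n^{2/5})$, while the divergence of the global optimum decreases faster than any power of $n$.

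PROOF. By taking $c$ small, we may assume that $n$ is as large as needed.

*Parameters and graphs.* Let $d$ be the largest integer with $5\cdot2^d\le n$, and put $L=2^d-1$. Form a tree $T$ from a path $v_0,\dots,v_L$ and two complete binary trees of depth $d$. The root of the first binary tree is joined to $v_0$, and the root of the second to $v_L$. The remaining vertices form a path attached to $v_0$. Let $a_0,\dots,a_L$ be the leaves of the first binary tree, from left to right.

Let $P_0$ be the distribution on $\{0,1\}^V$ with uniform marginals in which the endpoints of each line of $T$ differ independently with probability $1/4$. Since $T$ has maximum degree three, the conditional mutual information in (3) takes only finitely many possible values on its lines, all positive. Let $\delta\in(0,1)$ be an absolute lower bound for them. Put

$$\ell=\lceil\log N\rceil,\qquad r=16\ell d\log(3\nu),\qquad g=\frac{\delta}{16r},\qquad\pi=\frac g{\log2}.$$

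Let $b$ be the largest integer such that $p=\lambda6^{2b}\le g/4$, and put $m=\lfloor L/b\rfloor-1$. We have $r=O((\log N)^2\log\nu)$. For small $c$, the hypotheses therefore give

$$g\ge\frac\delta{16n},\qquad2\le b\le\log N,\qquad\frac g{144}<p\le\frac g4,\qquad m-2\ge1440r.\tag{6}$$

Define blocks $J_t=\{v_{tb+1},\dots,v_{(t+1)b}\}$ for $0\le t\le m$, and let $C_t=J_{t-1}\cup J_t$ for $1\le t\le m$. The graph $G$ is obtained from $T$ by completing every $C_t$.

Any union of lines of $T$ and of complete graphs on some of the $C_t$ is chordal. Indeed, $v_0,\dots,v_L$ is a perfect ordering of its central part, and the other lines lie on no cycle. In particular, $G$ is chordal.

Let $\varphi$ be an isomorphism from the first rooted binary tree to the second. Given a graph $G'$, call an index $i$ *matched* if $a_i-\varphi(a_i)\in G'$, and let $R(G')$ be the number of matched indices. By Lemma 8 (see the appendix) and the union bound, we can fix $\varphi$ so that $R(G')\le r$ for every $G'\in\mathcal N(G)$ whose cliques have at most $\ell$ vertices.

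*The distribution.* For $y\in\{0,1\}^V$, write $z_i=y_{a_i}+y_{\varphi(a_i)}$, with addition modulo two. For $j\in\{1,2\}$, say that the indices $tb$ with $0\le t\le m+1$ and $t\equiv j\pmod2$ are *pinned in mode $j$*. Let $P_j$ be uniform on the solutions of

$$y_{v_i}+z_{i-1}+z_i=0\quad(1\le i\le L),\qquad z_i=0\quad(i\text{ pinned in mode }j).\tag{7}$$

Draw a mode $\sigma\in\{0,1,2\}$ with probabilities $1-2\pi,\pi,\pi$, then draw $y$ from $P_\sigma$. The variable $v$ takes the value $(\sigma,y_v)$. This defines $P$.

Let $D_j$ be the span of the linear forms in (7), which are linearly independent. Let $D_j(G')$ be the span of those elements of $D_j$ whose support is a clique of $G'$. Any distribution with the same marginals as $P_j$ on the cliques of $G'$ is supported on the solutions of $D_j(G')$. The uniform distribution on these solutions has those marginals, so it is the projection of $P_j$. Since every variable reveals $\sigma$, a chordal graph $G'$ with $\gamma$ components satisfies

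$$\Delta(G')=(\gamma-1)H(\sigma)+(1-2\pi)\Delta_0(G')+g\sum_{j=1}^2\big(\dim D_j-\dim D_j(G')\big),\tag{8}$$

where $\Delta_0$ refers to $P_0$.

Let us check that $P$ has a chordal structure of bounded width. For each internal node $x$ of the first binary tree, form a bag containing:

- $x$, its two children, and their three images under $\varphi$;
- $v_i,a_i,\varphi(a_i)$ whenever $a_i$ is the first or last leaf in the subtree of a child of $x$.

Each bag has at most 18 vertices, and the bags containing a given vertex form a subtree. Completing the bags and adding the path attached to $v_0$ thus gives a graph $U\in\mathcal C_{17}$. It contains $T$, and the support of each form in (7) lies in a bag. For the form involving $v_i$, take the bag of the lowest common ancestor of $a_{i-1}$ and $a_i$. By (8), $\Delta(U)=0$.

*Comparison of divergences.* Fix a chordal graph $G'$. Call $C_t$ *intact* if it is a clique of $G'$. Let $f$ be the number of $C_t$ that are not intact, let $R=R(G')$, and let $\tau=0$ if $T\subseteq G'$ and $\tau=1$ otherwise.

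Write an element of $D_j$ as $\sum_i\alpha_iy_{v_i}+\sum_i\zeta_iz_i$, with $\alpha_0=\alpha_{L+1}=0$. For unpinned $i$, we have $\zeta_i=\alpha_i+\alpha_{i+1}$. The element is thus determined by $\alpha$ and by the $\zeta_i$ at pinned indices. If its support is a clique of $G'$, then $\zeta_i=0$ at all unmatched indices.

Mark the indices that are pinned or matched. For an element supported on a clique, the set $\{v_i:\alpha_i=1\}$ is a union of segments $\{v_{i+1},\dots,v_{i'}\}$ between consecutive marks $i<i'$, and each of these segments is a clique. Hence $\dim D_j(G')$ is at most the number of segments that are cliques, plus the number of indices that are both pinned and matched.

A segment between two pins is some $C_t$, and each $C_t$ lies between consecutive pins in exactly one mode. Every other segment has an unpinned matched endpoint, and each such index bounds at most two segments. Consequently,

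$$\dim D_1(G')+\dim D_2(G')\le m-f+4R.$$

For $G$, the sum equals $m$, since $\sum_{v\in C_t}y_v$ belongs to $D_j$ in the mode that pins both ends of $C_t$. As $\dim D_1+\dim D_2=2L+m+2$, equation (8) gives

$$\Delta(G)=g(2L+2),\qquad\Delta(G')-\Delta(G)\ge\frac{\tau\delta}2+g(f-4R).\tag{9}$$

The first equality gives the stated order of $\Delta(G)$.

*Sampling error.* Let $\hat P$ be the empirical distribution. Write $\hat H(A)=H(A)+e(A)-\kappa(A)$, where

$$e(A)=-E_{\hat P}\log P_A-H(A),\qquad\kappa(A)=KL(\hat P_A\parallel P_A).$$

We claim that, with probability $1-O(n^{-4/5})$, all nonempty $A\subseteq V$ satisfy

$$|e(A)|\le N^{-1/3},\qquad\kappa(A)\le\lambda6^{|A|}/10.\tag{10}$$

On the support of $P$, we have $0\le-\log P_A\le2n$. By Hoeffding's inequality, the first bound fails for a given $A$ with probability at most $2e^{-n^2/2}$.

For the second bound, we use [1, Theorem I.3]: on an alphabet of size $M$, the divergence $\kappa$ satisfies $E\,e^{t\kappa}\le(1-t/N)^{-(M-1)}$ for $0\le t<N$. With $t=N/2$, the failure probability is at most $(2N^{-1/40})^{6^{|A|}}$. Since $6^{|A|}\ge6|A|$, the sum over $A$ is at most $\sum_{i\ge1}(64nN^{-3/20})^i=O(n^{-4/5})$. This proves the claim, and we assume (10) from now on.

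Put $\psi(A)=\lambda(6^{|A|}-1)-\kappa(A)$, so that

$$\operatorname{cost}(G')=H(V)+\Delta(G')+e[G']+\psi[G'].$$

By (2), adding a line increases the dimension by $25\cdot6^{|S|}$. By (10), it changes $\kappa[\cdot]$ by at most $3.7\lambda6^{|S|}$ in absolute value. Using (C2), we obtain for all chordal $G_1\subseteq G_2$

$$\tfrac12\lambda(\dim G_2-\dim G_1)\le\psi[G_2]-\psi[G_1]\le2\lambda(\dim G_2-\dim G_1).\tag{11}$$

*Local optimality.* Let $G'\in\mathcal N(G)$. If $G'$ has a clique with more than $\ell$ vertices, then $\operatorname{cost}(G')\ge\lambda6^\ell>3n\ge\operatorname{cost}(G)$. We may thus assume that it has none, so that $R\le r$.

Let $G''$ consist of the lines of $T$ present in $G'$ and the lines inside the intact $C_t$. It is a chordal subgraph of both $G$ and $G'$. By (1), the dimension of a graph is the sum of $5^{|A|}$ over its nonempty cliques $A$. Hence $\dim G-\dim G''\le f6^{2b}+25n\tau$. Applying (11) twice, together with (9) and $50\lambda n\le\delta/8$, gives

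$$\operatorname{cost}(G')-\operatorname{cost}(G)\ge\frac{3\tau\delta}8+\frac{gf}2-4gR+\frac\lambda2(\dim G'-\dim G'')+e[G']-e[G].\tag{12}$$

Moreover, $|e[G']-e[G]|\le4nN^{-1/3}<g/4$. We show that (12) is positive in each of four cases.

Suppose that $\tau=1$. Since $4gR\le\delta/4$, the right-hand side is at least $\delta/8-g/4>0$.

Suppose that $\tau=R=0$ and $f\ge1$. The right-hand side is then at least $g/4$.

Suppose that $\tau=R=f=0$. Then $G''=G\subsetneq G'$, and (9) gives $H[G']\ge H[G]$. By uniqueness of the entropy maximizer, $P_{G'}=P_G$. Since $e[G']=-E_{\hat P}\log P_{G'}-H[G']$, we have $e[G']=e[G]$. The dimension term makes (12) positive.

Suppose finally that $\tau=0$ and $R\ge1$. For at least $m-2-3f$ indices $t\in\{2,\dots,m-1\}$, the sets $C_{t-1},C_t,C_{t+1}$ are all intact. Fix such a $t$. A line $a_i-\varphi(a_i)$ joins the two components of $T-C_t$, so $V\setminus C_t$ is connected in $G'$. Every vertex of $C_t$ has a neighbor in $J_{t-2}\cup J_{t+1}$. By (C4), some $x_t\notin C_t$ is adjacent in $G'$ to all of $C_t$.

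Consider the sets $\{x_t\}\cup A$, where $A\subseteq C_t$ has at least two vertices in each of $J_{t-1}$ and $J_t$. They are cliques of $G'$ but not of $G$, and different values of $t$ give different sets. For each $t$, they contribute $5(6^b-1-5b)^2\ge6^{2b}$ to the dimension. By (6), the right-hand side of (12) is therefore at least

$$\frac{gf}2+\frac p2(m-2-3f)-4gr-\frac g4\ \ge\ \frac{g(m-2)}{288}-4gr-\frac g4\ >\ 0.$$

*The global optimum.* Comparing $\hat G$ and $U$ with the empty graph in (11) gives $\psi[U]-\psi[\hat G]\le2\lambda\dim U=O(\lambda n)$. Since $\operatorname{cost}(\hat G)\le\operatorname{cost}(U)$, we conclude that $\Delta(\hat G)\le O(\lambda n)+4nN^{-1/3}=O(nN^{-1/3})$.

To finish, use (F) to replace $P$ by a positive distribution faithful to $U$. Choose it so close to $P$ that the law of the sample changes by at most $1/n$ in total variation, and every value of $\Delta$ by at most $1/N$. All the conclusions persist after adjusting the constants. ∎

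## 5 CONCLUSION

We have shown that hill-climbing over chordal graphs cannot combine a polynomial-size neighborhood, cliques of sublinear size and inclusion-optimality of all local optima. This holds already for targets faithful to a chordal graph of width three, and cliques of linear size are enough to remove the obstruction. Without a bound on the cliques, the BIC penalty produces inaccurate local optima at sample sizes far beyond those needed by the global optimum.

These are worst-case results. The targets depend on the neighborhood and, in Proposition 4, on the sample size. They are faithful but may be very close to unfaithful, so a quantitative faithfulness assumption could lead to different conclusions. The results also leave room for moves built from the data, such as those of [9], and for guarantees on steepest ascent from a prescribed starting graph.

Two quantitative questions remain open. The first is the case of targets of width two, or of width one with $K>1$. The second is the size of the smallest exact neighborhood below the threshold, where our bounds on its logarithm are of order $n/K$ and $(n/K)^2$, up to logarithmic factors.

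## References

[1] R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. *IEEE Transactions on Information Theory*, 66, 2020. arXiv:1904.02291.

[2] V. Auvray and L. Wehenkel. Learning inclusion-optimal chordal graphs. In *UAI*, 2008. arXiv:1206.3236.

[3] R. Castelo and T. Kočka. On inclusion-driven learning of Bayesian networks. *Journal of Machine Learning Research*, 4, 2003.

[4] A. Chechetka and C. Guestrin. Efficient principled learning of thin junction trees. In *NIPS*, 2007.

[5] D. M. Chickering and C. Meek. Finding optimal Bayesian networks. In *UAI*, 2002.

[6] C. K. Chow and C. N. Liu. Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory*, 14, 1968.

[7] D. A. Cohen, M. C. Cooper, A. Kaznatcheev and M. Wallace. Steepest ascent can be exponential in bounded treewidth problems. *Operations Research Letters*, 48, 2020.

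[8] A. Deshpande, M. Garofalakis and M. I. Jordan. Efficient stepwise selection in decomposable models. In *UAI*, 2001.

[9] G. Elidan and S. Gould. Learning bounded treewidth Bayesian networks. *Journal of Machine Learning Research*, 9, 2008.

[10] C. M. Fiduccia, E. R. Scheinerman, A. Trenk and J. S. Zito. Dot product representations of graphs. *Discrete Mathematics*, 181, 1998.

[11] P. J. Green and A. Thomas. Sampling decomposable graphs using a Markov chain on junction trees. *Biometrika*, 100, 2013.

[12] A. Kaznatcheev and W. Volgering. All ascents exponential from valued constraint graphs of pathwidth three. arXiv:2601.16156, 2026.

[13] S. L. Lauritzen. *Graphical Models*. Oxford University Press, 1996.

[14] C. Meek. Strong completeness and faithfulness in Bayesian networks. In *UAI*, 1995.

[15] M. Narasimhan and J. Bilmes. PAC-learning bounded tree-width graphical models. In *UAI*, 2004.

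[16] C. H. Papadimitriou and K. Steiglitz. On the complexity of local search for the traveling salesman problem. *SIAM Journal on Computing*, 6, 1977.

[17] S. Savage, P. Weiner and A. Bagchi. Neighborhood search algorithms for guaranteeing optimal traveling salesman tours must be inefficient. *Journal of Computer and System Sciences*, 12, 1976.

[18] N. Srebro. Maximum likelihood bounded tree-width Markov networks. *Artificial Intelligence*, 143, 2003.

[19] Y. Xiang, S. K. M. Wong and N. Cercone. Critical remarks on single link search in learning belief networks. In *UAI*, 1996.

## APPENDIX

**Lemma 5.** *In the notation of the proof of Proposition 1, let $G'\in\mathcal C_K$ have the line $s-s'$. If the matchings are independent and uniform, then $\Pr(T\subseteq G')\le K^{-c(m-14)}$ for an absolute constant $c>0$.*

PROOF. We may assume that $T_0\subseteq G'$. For $X\subseteq A_t$, let $ne(X)$ be the set of vertices of $B_t$ that have a $G'$-neighbor in $X$. Call $t$ *good* if

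$$|ne(X)\cap ne(X')|\ge|X|$$

for all disjoint $X,X'\subseteq A_t$ with $|X|\le|X'|$ and $|X'|\ge K/4$.

Let us show by contradiction that at most 14 indices are good. Take 15 good indices, let $W$ be the union of their sets $A_t$, and let $S_1$ be the clique given by (C3) in $G'$. Since $|S_1|\le K+1$ and $K\ge3$, at least ten of these indices satisfy $|S_1\cap(A_t\cup B_t)|<K/4$.

For each of these ten indices, some component $\Gamma_t$ of $G'-S_1$ contains more than $K/2$ vertices of $A_t$. Otherwise, some union of components would contain between $K/4$ and $K/2$ vertices of $A_t$, leaving more than $K/4$ in the other components. A vertex with a neighbor in both parts lies in $S_1$, so goodness would give $|S_1\cap B_t|\ge K/4$.

Apply goodness to $X'=A_t\cap\Gamma_t$ and $X=A_t\setminus(\Gamma_t\cup S_1)$. It gives $|X|\le|S_1\cap B_t|$, and hence $|A_t\cap\Gamma_t|>3K/4$. As $10\cdot3K/4=|W|/2$, the ten components cannot all coincide. Choose $t<t'$ with $\Gamma_t\ne\Gamma_{t'}$.

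Put $\Gamma=\Gamma_t$, let $S\subseteq S_1$ be the set of vertices outside $\Gamma$ with a neighbor in $\Gamma$, and let $\Gamma'=V\setminus(\Gamma\cup S)\supseteq\Gamma_{t'}$. By (C4), $|S|\le K$. No line joins $\Gamma$ to $\Gamma'$, so goodness gives

$$|A_t\cap\Gamma'|\le|S\cap B_t|,\qquad|A_{t'}\cap\Gamma|\le|S\cap B_{t'}|.$$

A strand whose vertex in $A_t$ is outside $\Gamma'$, and whose vertex in $A_{t'}$ is outside $\Gamma$, meets $S$ within $A_t\cup\dots\cup A_{t'}$. There are at least $K-|S\cap B_t|-|S\cap B_{t'}|$ such strands. Since $|S|\le K$, it follows that

$$S\subseteq A_t\cup\dots\cup A_{t'}\cup B_t\cup B_{t'}.$$

Now start at a vertex of $A_t\cap\Gamma$, follow its strand to $s$, cross to $s'$, and follow a strand back to a vertex of $A_{t'}\cap\Gamma'$. This path avoids $S$, which is a contradiction.

It remains to show that, when $t$ is not good, its matching lies in $G'$ with probability at most $K^{-c}$. Some line between $A_t$ and $B_t$ is missing, so the probability is at most $1-1/K$. It thus suffices to prove the bound $K^{-1/2}$ for large $K$.

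Let $X,X'$ violate goodness. Put $x=|X|$, so that $1\le x\le K/2$, and let $Y=ne(X)\setminus ne(X')$. The vertices of $Y$ must be matched outside $X'$, which has probability at most $(3/4)^{|Y|}$. This suffices if $|Y|\ge4\log K$.

Otherwise, $|ne(X)|<x+4\log K$, and $X$ is matched into $ne(X)$ with probability at most $((x+4\log K)/K)^x$. For large $K$, this is at most $K^{-1/2}$ when $x\le\sqrt K/2$, and at most $(2/3)^{\sqrt K/2}\le K^{-1/2}$ when $x>\sqrt K/2$. Independence of the matchings completes the proof. ∎

The next lemma is a standard way of cutting a junction tree into pieces.

**Lemma 6.** *For a chordal graph and an integer $h\ge1$, there is a partition of $V$ into at most $n/h+1$ sets $W_i$ of size less than $2h$, together with cliques $R_i$ disjoint from $W_i$, such that $fa(v)\subseteq W_i\cup R_i$ for all $v\in W_i$.*

PROOF. Form a rooted tree in which the parent of $v$ is the last vertex of $pa(v)$, or an extra root if $pa(v)$ is empty. Set $fa(\text{root})=\emptyset$. If $u$ is the parent of $v$, then $pa(v)\subseteq fa(u)$.

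While some node has at least $h$ remaining proper descendants, choose a lowest such node $u$. The remaining subtree of each child of $u$ has at most $h$ vertices. Collect such subtrees until their total size first reaches $h$, remove them as one set $W_i$, and put $R_i=fa(u)$. The vertices left at the end form a last set, with $R_i=\emptyset$. The inclusion follows by iterating $pa(v)\subseteq fa(\text{parent of }v)$. ∎

**Lemma 7.** *Let $w=K+1$, $\mu=n/w$, $h=\lceil512(k+1)\mu\rceil$ and $\theta=64h\log(132\mu)/w$, and suppose that $\theta\le1$. For all $G\in\mathcal C_K$, $U\in\mathcal C_k$ and $A\subseteq V$ with $|A|\le k+1$, there is a partition $V=X\cup B\cup O$ such that*

1. *$A\subseteq B$ and $|X\cup B|\le5\theta n$,*
2. *no line of $U$ joins $X$ to $O$,*
3. *$|B|+k+1\le w$, and $|B|+|C|\le w$ for every clique $C$ of $G$ contained in $O$.*

PROOF. We first construct at most $33\mu$ sets, called *cores*, each of size at least $w/4$, such that every clique $C$ of $G$ with $|C|>5w/8$ satisfies

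$$|C|\le w-\tfrac12|Z\setminus C|\quad\text{for some core }Z.\tag{13}$$

Apply Lemma 6 to $G$ with parameter $\lfloor w/16\rfloor$, which is at least $w/32$ because $\theta\le1$. We obtain at most $33\mu$ sets $W_i$ of size less than $w/8$. Every clique of $G$ lies in some $W_i\cup R_i$, and $|R_i|\ge w/2$ if the clique has more than $5w/8$ vertices.

Fix $i$ with $|R_i|\ge w/2$. For $E\subseteq W_i$, let $D(E)$ be the set of vertices of $R_i$ that are nonadjacent to some vertex of $E$. Choose $E_0$ maximizing $2|E|-|D(E)|$, and define the core $Z=R_i\setminus D(E_0)$. Comparison with the empty set gives $|D(E_0)|\le2|E_0|\le w/4$, so $|Z|\ge w/4$.

Let $C\subseteq W_i\cup R_i$ be a clique and $E=C\cap W_i$. By maximality of $E_0$,

$$|Z\setminus C|\ge|D(E\cup E_0)|-|D(E_0)|\ge2|E\setminus E_0|.$$

Removing $E\setminus E_0$ from $C$ and adding $Z$ produces a clique with at least $|C|+\frac12|Z\setminus C|$ vertices. This proves (13).

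Next, apply Lemma 6 to $U$ with parameter $h$. We obtain at most $2n/h$ sets $W'_j$, with cliques $R'_j$. Let $S=\bigcup_jR'_j$ and $B_j=R'_j\cup(W'_j\cap S)$. Then

$$\sum_j|B_j|\le4(k+1)n/h\le w/128.$$

All $U$-neighbors of a vertex $v\in W'_j\setminus S$ lie in $W'_j\cup R'_j$. For earlier neighbors this is Lemma 6, and a later neighbor in another part would force $v\in S$.

Select each index $j$ independently with probability $\theta$. Let $Y$ be the union of the selected $W'_j$, and $B$ the union of $A$ and the selected $B_j$. Put $\beta=\theta w/16$, so that $2(k+1)\le\beta\le w/16$. By Markov's inequality, each of the events $|Y|>4\theta n$ and $|B|>\beta$ has probability at most $1/4$.

For a core $Z$, the quantity $|Y\cap Z|$ is a sum of independent variables with values in $[0,2h]$, and its mean is at least $4\beta$. By Chernoff's bound,

$$\Pr(|Y\cap Z|<2\beta)\le e^{-\theta w/(64h)}=\frac1{132\mu}.$$

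The total probability of all these events is at most $3/4$. Fix a selection that avoids them, and put $X=Y\setminus B$ and $O=V\setminus(Y\cup B)$.

The first two assertions hold by construction, and $|B|+k+1\le2\beta\le w$. A clique $C\subseteq O$ misses at least $2\beta$ vertices of every core. By (13), $|C|\le\max(5w/8,w-\beta)=w-\beta$, which gives the third assertion. ∎

**Lemma 8.** *In the notation of the proof of Proposition 4, let $G'$ be a chordal graph whose cliques have at most $\ell$ vertices. If the isomorphism $\varphi$ is uniform, then $\Pr(R(G')>r)\le2/(3\nu)$.*

PROOF. Let $x,x'$ be nodes of height $j$ in the first and second binary trees. Let $\eta(x,x')$ be $2^{-j}$ times the number of lines of $G'$ between the leaves of their subtrees. A perfect ordering shows that these $2^{j+1}$ leaves span at most $\ell2^{j+1}$ lines, so $\eta(x,x')\le2\ell$.

Let $R_x$ count the matched indices $i$ with $a_i$ in the subtree of $x$. Put $t_0=1/(16\ell d)$ and $t_j=t_0(1+\frac1{2d})^j$, so that $t_j\le2t_0$ for $j\le d$. We prove by induction on $j$ that

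$$E\big[e^{t_0R_x}\mid\varphi(x)=x'\big]\le e^{t_j\eta(x,x')}.$$

For $j=0$, equality holds. At height $j+1$, the children of $x$ and $x'$ are paired in one of two equally likely ways. Given the pairing, the two restrictions of $\varphi$ are independent and uniform. Let $M$ be the sum of $\eta$ over the two pairs of children. Then $EM=\eta(x,x')$ and $0\le t_jM\le8\ell t_0=1/(2d)$. By the induction hypothesis and the inequality $e^u\le1+u+u^2$ on $[0,1]$, the conditional expectation is at most

$$E\,e^{t_jM}\le1+t_j\Big(1+\frac1{2d}\Big)\eta(x,x')\le e^{t_{j+1}\eta(x,x')}.$$

At the roots, this gives $E\,e^{t_0R(G')}\le e^{4\ell t_0}<2$. Since $t_0r=\log(3\nu)$, Markov's inequality yields the result. ∎
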